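# Choosing the Centre in Moment Matching: An Exact Count of Surplus Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-input single-output model of order $\nu$ has $2\nu+1$ parameters, yet at certain expansion points, or centres, it matches more than $2\nu+1$ moments. Consider any real transfer function, proper or improper, of McMillan degree $n$ and Cauchy index $\kappa$. We prove that this surplus, summed over all orders below $n$ and all centres on the extended real line, is exactly $(n^2-\kappa^2)/2$. The count extends to independent linear constraints on moments, poles and zeros. For an odd number of such constraints, it depends on the plant only through $n$. We also bound how early the surplus must appear, sharply in the unconstrained case. For rational maps, one of these bounds extends Ghys's theorem on the four zeros of the Schwarzian derivative to every non-zero index.

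## I. Introduction

### A. Context

Moment matching [1] replaces a transfer function by one of lower degree that shares some of its Taylor coefficients. The remaining parameters can be spent on poles and zeros [2]. Militaru, Jungheatu, Sperilă and Ionescu [3] recently carried this approach over to improper systems, using realisations centred at a real point $\lambda_0$.

In their construction, the plant and the reduced model share the feedthrough term, which is the value of the transfer function at $\lambda_0$. The centre is therefore an additional interpolation point. Once $\nu$ moments and a total of $\nu$ poles and zeros are prescribed, all $2\nu+1$ parameters are accounted for, and only the centre is left to choose.

### B. Motivation

We ask whether this last choice can buy further moments, and how many. Such centres solve a polynomial equation, but a real realisation needs a real solution. Without constraints, they are the real critical points of the plant at order zero, and the real zeros of its Schwarzian derivative at order one. Higher orders lead to the higher Schwarzians studied by Kozlovski and Sands [4]. Each of these real counts varies with the plant.

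Two earlier results are closest to our question.

- Ghys proved that the Schwarzian of a diffeomorphism of the real projective line has at least four zeros (see [5]). This is a lower bound at a single order.
- Casian and Kodama [6] counted blow-ups of the real Toda lattice, which are real zeros of a different chain of Hankel determinants. Their maximal count for $\mathfrak{sl}_k$ is $\lfloor k^2/4\rfloor$, a number that reappears below as a local contribution.

In related work, Tyaglov [7] bounded the real zeros of one such determinant of size two, and chains of determinants without real zeros are used in [8] for another purpose. We know of no earlier exact count of the centres considered here.

### C. Contribution

Although the real counts at individual orders vary, their sum is fixed by the degree and the Cauchy index. We prove this for every real scalar plant, with no genericity assumption. We also prove the corresponding identity under constraints of the kind used in [3], provided that they are independent. For an even number of constraints, we then obtain bounds at low orders that do not depend on the plant's degree.

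The proof uses the classical block structure of partial realisations [9]. Its main step is a Sturm-type argument, in which the quantity that jumps is the signed area under a lattice path of signatures.

### D. Paper Structure

Section II collects notation and classical facts. Section III states the problem and the results, Section IV gives examples, and Section V concludes. The main proofs are in the Appendix.

## II. Preliminaries

### A. Notation

Let $\overline{\mathbb R}:=\mathbb R\cup\{\infty\}$. Let $\mathcal R_d$ be the space of real binary forms of degree $d$, with $\mathcal R_d=\{0\}$ for $d<0$. We identify $\mathcal R_d$ with the polynomials in $\lambda$ of degree at most $d$, a drop in degree being a root at $\infty$.

For $x\in\overline{\mathbb R}$, $\ell_x$ is a non-zero linear form vanishing at $x$, and $\operatorname{ord}_x f$ is the multiplicity of $x$ as a root of $f$. The signature $\operatorname{sig}$ of a symmetric matrix is the number of its positive eigenvalues minus the number of its negative ones. The empty matrix is nonsingular and has signature zero.

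### B. Transfer Functions and the Cauchy Index

Throughout, $\mathbf G=b/a$ with $a,b\in\mathcal R_n$ coprime, so that $n\ge1$ is the McMillan degree. Up to sign, the moments at $x$ are the Taylor coefficients at $x$. At $x=\infty$ we expand in $1/\lambda$, and at a pole of $\mathbf G$ we compare reciprocals.

**Definition II.1.** The *Cauchy index* $\operatorname{ind}\mathbf G$ is the number of jumps of $\mathbf G$ from $-\infty$ to $+\infty$, minus the number of opposite jumps, as $\lambda$ goes once round $\overline{\mathbb R}$.

Up to sign, this is the topological degree of $\mathbf G:\overline{\mathbb R}\to\overline{\mathbb R}$. It satisfies $|\operatorname{ind}\mathbf G|\le n$ and $\operatorname{ind}\mathbf G\equiv n \pmod 2$.

### C. Auxiliary Results

**Lemma II.1** (Macaulay duality; see Chapter 21 of [10]). *Let $f_1,f_2$ be coprime real forms of positive degrees $n_1,n_2$. Up to scale, there is a unique non-zero functional $\mathcal L_0$ on $\mathcal R_{n_1+n_2-2}$ that vanishes on the ideal $(f_1,f_2)$. A form $f$ lies in this ideal if and only if $\mathcal L_0(fg)=0$ for all $g\in\mathcal R_{n_1+n_2-2-\deg f}$.*

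**Lemma II.2** (Pólya [11]). *Let $U_1\subset\dots\subset U_r$ be spaces of smooth functions on an interval, with $\dim U_i=i$. Suppose that no non-zero element of $U_i$ has a zero of order at least $i$. Then every non-zero element of $U_r$ has at most $r-1$ zeros, counted with multiplicity.*

**Lemma II.3** (Barner [12]; see also [5]). *Suppose that through any $r-1$ points of a smooth closed curve in $\mathbb{RP}^r$ there is a hyperplane meeting the curve in exactly those points, with multiplicities counted. Then the curve has at least $r+1$ distinct points at which some hyperplane meets it with multiplicity at least $r+1$.*

**Lemma II.4.** *For integers $1\le i\le k$ and real $\rho\ge k-i$, the matrix*
$$\Gamma_i(\rho):=\left[\binom{\rho}{k-1-u-v}\right]_{u,v=0}^{i-1}$$
*is nonsingular. Its signature is $1$ for odd $i$ and $0$ for even $i$.*

*Proof.* Reverse the columns, and apply the dual Jacobi–Trudi and hook-content formulas (Section I.3 of [13]). This gives the polynomial identity
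$$\det\Gamma_i(\rho)=(-1)^{i(i-1)/2}\prod_{u=1}^{k-i}\prod_{v=1}^{i}\frac{\rho-u+v}{u+v-1}.$$
The product is positive for $\rho\ge k-i$, so the signature is constant there. For $\rho\ge k$, the same formula shows that the ratios of consecutive leading minors have signs $+,-,+,\dots$. ∎

## III. Main Results

### A. Problem Statement

Fix non-zero forms $\omega\in\mathcal R_\alpha$, $\pi\in\mathcal R_\beta$ and $\zeta\in\mathcal R_\gamma$. Their roots are, respectively, the interpolation points, the prescribed poles and the prescribed zeros. Poles and zeros retained from $\mathbf G$ count as interpolation points and belong in $\omega$. Put
$$K:=\alpha+\beta+\gamma,\qquad \bar n:=n+\beta+\gamma,\qquad N:=\bar n-\lceil K/2\rceil .$$

The models $\mathbf H=p/q$ of order $\nu$ that satisfy these $K$ constraints are described by the vector space
$$\mathcal A_\nu:=\{(q,p)\in\mathcal R_\nu^2:\ \pi\mid q,\ \ \zeta\mid p,\ \ \omega\mid qb-pa\}.$$
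The *residual* of such a pair is $e:=(qb-pa)/\omega$.

**Assumption III.1.** The forms $\pi b$ and $\zeta a$ are coprime, $K\le2\bar n-2$, and $\mathcal A_\nu=\{0\}$ whenever $2\nu+1<K$.

**Remark III.1.** The last condition is what we mean by independence: no model with fewer than $K$ parameters meets all $K$ constraints. It is void for $K\le1$, and the whole assumption holds automatically for $K=0$. The constraints act on the pair $(q,p)$, so a common factor at a prescribed point may absorb one of them. This parallels [3], where poles and zeros are imposed on the realisation.

After the constraints are met, a model of order $\nu$ has $2\nu+1-K$ parameters to spend at the centre.

**Definition III.1.** For $\lfloor K/2\rfloor\le\nu<\bar n$ and $x\in\overline{\mathbb R}$, let $M_\nu(x)$ be the largest value of $\operatorname{ord}_x e$ over the pairs in $\mathcal A_\nu\setminus\ell_x\mathcal A_{\nu-1}$. The *surplus* at order $\nu$ and centre $x$ is
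$$s_\nu(x):=\max\{0,\ M_\nu(x)-(2\nu+1-K)\}.$$

Excluding $\ell_x\mathcal A_{\nu-1}$ prevents a cancelling factor at the centre from counting as a matched moment. For $K=0$, $M_\nu(x)$ is simply the largest number of leading moments at $x$ that a transfer function of degree at most $\nu$ can match. From now on, orders always lie in the range of Definition III.1.

Our objectives are:

A) to compute the total surplus $S:=\sum_\nu\sum_{x\in\overline{\mathbb R}}s_\nu(x)$;

B) to bound the orders at which a surplus must occur.

### B. The Total Surplus

Put $d:=2\bar n-2-K$, so that $N=\lfloor d/2\rfloor+1$. Let $\mathcal L_0$ be the functional of Lemma II.1 for the pair $(\pi b,\zeta a)$, and define
$$\mathcal L(f):=\mathcal L_0(\omega f),\qquad f\in\mathcal R_d. \tag{1}$$
For even $K$, let $\kappa$ be the signature of the Hankel matrix $[\mathcal L(\lambda^{u+v})]_{u,v=0}^{N-1}$.

**Theorem III.1.** *Under Assumption III.1:*

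*a) if $K$ is odd, then $S=N(N+1)/2$;*

*b) if $K$ is even, then $S=(N^2-\kappa^2)/2$;*

*c) if $K=0$, then $|\kappa|=|\operatorname{ind}\mathbf G|$. Hence every real transfer function of McMillan degree $n\ge1$ satisfies*
$$\sum_{\nu=0}^{n-1}\ \sum_{x\in\overline{\mathbb R}}\max\{0,\ M_\nu(x)-2\nu-1\}=\frac{n^2-(\operatorname{ind}\mathbf G)^2}{2}. \tag{2}$$

*Proof.* Deferred to the Appendix. ∎

Without constraints, a surplus thus exists unless $|\operatorname{ind}\mathbf G|=n$, that is, unless the poles and zeros are simple and interlace on $\overline{\mathbb R}$. For every other plant, $S\ge2n-2$.

A single constraint removes the dependence on the index. Matching the value at one fixed real point gives $S=n(n-1)/2$ for $n\ge2$. Prescribing one new real pole, or one new real zero, gives $S=n(n+1)/2$.

**Remark III.2.** For $K=0$ and almost every plant, no surplus exceeds one, so (2) is the exact number of pairs $(\nu,x)$ with a surplus. Indeed, $\mathbf G$ is determined by $2n+1$ moments at $x$. If $s_\nu(x)\ge2$, the first $2\nu+3$ of them come from a model with $2\nu+1$ parameters. Letting $x$ vary, such plants form a semialgebraic set of dimension at most $2n$, in a space of dimension $2n+1$.

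### C. Surplus at Low Orders

Call an order $\nu$ *critical* if some non-zero pair in $\mathcal A_\nu$ has $\operatorname{ord}_x e\ge2\nu+2-K$ at some $x\in\overline{\mathbb R}$. Every order with a surplus is critical. The proof of Theorem III.1 shows that the lowest critical order has a surplus, and that the two notions coincide when no surplus exceeds one.

**Theorem III.2.** *Let Assumption III.1 hold, with $K$ even.*

*a) For $1\le T\le N$, at least $(T-|\kappa|)/2$ of the $T$ lowest orders are critical. In particular, if $|\kappa|<N$, a surplus occurs at some order $\nu\le K/2+|\kappa|$.*

*b) Suppose that $0<|\kappa|<N$ and that none of the $|\kappa|$ lowest orders has a surplus. Then the order $K/2+|\kappa|$ has a surplus at $2|\kappa|+2$ or more distinct centres.*

*Proof.* Deferred to the Appendix. ∎

**Remark III.3.** For $K=0$ and $|\kappa|=1$, the hypothesis of b) says that $\mathbf G$ is a diffeomorphism of $\overline{\mathbb R}$ other than a Möbius map. The conclusion is then Ghys's theorem for rational maps. We take the idea of reaching it through Barner's theorem from Ovsienko and Tabachnikov [5]. For $|\kappa|>1$, the convexity that this requires is no longer evident, and we derive it from the recursion behind Theorem III.1.

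Both bounds are attained when $K=0$.

**Proposition III.1.** *Let $K=0$, $n\ge1$, $0\le\kappa\le n$ and $\kappa\equiv n\pmod2$. There is a plant of degree $n$, with $|\operatorname{ind}\mathbf G|=\kappa$, whose critical orders are exactly $\kappa,\kappa+2,\dots,n-2$. For $\kappa\ge1$ and $n=\kappa+2$, it has exactly $2\kappa+2$ centres with a surplus.*

*Proof.* Deferred to the Appendix. ∎

### D. Numerical Considerations

For a non-zero linear form $\ell$ and $0\le j\le N$, define the symmetric bilinear form
$$A_j(\ell):(f,g)\mapsto\mathcal L(\ell^{\,d-2j+2}fg),\qquad f,g\in\mathcal R_{j-1}. \tag{3}$$
The centres at which the order $\nu=\bar n-1-j$ is critical are the real roots of $\det A_j(\ell_x)$, a form of degree $j(d-2j+2)$. For $K=0$, these determinants have $(n^3-n)/3$ complex roots in all, with multiplicity. Identity (2) gives an exact check that no real root has been missed.

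Up to constants, the same determinants are the higher Hessians [14] of the binary form $\ell\mapsto\mathcal L(\ell^d)$. Identity (7) in the Appendix therefore also counts, with the weights (4), the real roots of all the Hessians of any real binary form of maximal catalecticant rank.

## IV. Numerical Example

### A. A Family of Improper Plants

Let $K=0$ and $\mathbf G(s)=s^4+6us^2+4vs$. The index is zero, so (2) gives $S=8$. The centre $\infty$ has surplus three at order zero and surplus one at order one. This leaves four for the finite centres.

At orders $0$, $1$ and $2$, the finite critical centres are the real roots of
$$x^3+3ux+v,\qquad 5x^4+6ux^2-4vx+9u^2,\qquad 5x^3-9ux+v .$$
These are, up to constants, the Hankel determinants of the Taylor coefficients of $\mathbf G$ at $x$, starting from the linear one.

| $(u,v)$ | Order 0 | Order 1 | Order 2 | Total |
|---|---|---|---|---|
| $(-1,0)$ | $0,\ \pm\sqrt3$ | none | $0$ | 4 |
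| $(0,1)$ | $-1$ | $0,\ (4/5)^{1/3}$ | $-5^{-1/3}$ | 4 |
| $(1,0)$ | $0$ | none | $0,\ \pm3/\sqrt5$ | 4 |

Each listed centre has surplus one. In the last row, for instance, the second-order model $36s^2/(6-s^2)$ matches six moments at the origin.

### B. A Differentiator Cascade

The circuit studied in [3] has the transfer function
$$\mathbf G(s)=\frac{(s-16)(s+0.4)(s+0.2)^2(s+4)^2}{(s+0.3)^3}.$$
It jumps from $+\infty$ to $-\infty$ at both $-0.3$ and $\infty$, so its index is $-2$. Without any root finding, its unconstrained total surplus is $(36-4)/2=16$. If the static gain is imposed as a constraint, the total is $15$.

## V. Conclusion

For a real scalar plant, the total number of moments gained by choosing a real centre is fixed by the McMillan degree and the Cauchy index. A similar identity holds under independent moment, pole and zero constraints. Theorem III.2 restricts how this total is shared among the orders, but we have not characterised all possible distributions. Nor do our results address the stability or the conditioning of the resulting models.

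## Appendix

### Four lemmas on Hankel forms

In these lemmas, $\mathcal L$ is a functional on $\mathcal R_d$, $N=\lfloor d/2\rfloor+1$, and $A_j$ is given by (3). Put $N':=d-N+1$, which is $N-1$ for even $d$ and $N$ for odd $d$. Define
$$\mathcal I_D:=\{e\in\mathcal R_D:\mathcal L(e\,\mathcal R_{d-D})=0\},\qquad \sigma_j(\ell):=\operatorname{sig}A_j(\ell).$$
We assume that $\mathcal L$ is *regular*, meaning that $\mathcal I_{N-1}=\{0\}$. Then $\mathcal I_D=\{0\}$ for all $D<N$. For even $d$, regularity says that the constant form $A_N$ is nonsingular.

Given independent linear forms $\ell=\ell_x$ and $m$, we write forms as polynomials in $t=m/\ell$. In this coordinate,
$$A_j(\ell)=[\mathcal L(t^{u+v})]_{u,v<j},$$
and $\operatorname{ord}_x e=D-\deg_t e$ for $e\in\mathcal R_D$.

Suppose that $r<N$ and that $A_r(\ell)$ is nonsingular. Then there is a unique monic $P=P_r$ of degree $r$ with $\mathcal L(Pt^l)=0$ for all $l<r$. By regularity, $\mathcal L(Pt^l)\ne0$ for some $l\le N'$. Write the least such $l$ as $r+k-1$, and put $c:=\mathcal L(Pt^{r+k-1})$. We call $[r,r+k]$ a *block* at $x$. Viewed as an element of $\mathcal R_r$ up to scale, $P$ does not depend on $m$.

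**Lemma A.1.** *For $1\le i\le k$ with $r+i\le N$, the form $A_{r+i}(\ell)$ is singular if and only if $i<k$. Its kernel consists of multiples of $P$.*

*Proof.* In the basis $1,\dots,t^{r-1},P,Pt,\dots,Pt^{i-1}$, the form is
$$A_r(\ell)\oplus[\mathcal L(P^2t^{u+v})]_{u,v<i}.$$
The entries of the second summand vanish for $u+v<k-1$ and equal $c$ for $u+v=k-1$. ∎

Starting from $r=0$, consecutive blocks therefore cover $[0,N]$. The last one ends at $N$ or, possibly when $d$ is odd, at $N+1$. Define the weights
$$w_{r+i}(x):=\max\{0,\ 2i+1-k\},\qquad 0<i<k, \tag{4}$$
and put $w_j(x):=0$ when $A_j(\ell_x)$ is nonsingular. A block has total weight $(k-1)+(k-3)+\dots=\lfloor k^2/4\rfloor$. Its largest interior index has weight $k-1$.

**Lemma A.2.** *Let $0\le i\le k$ and $r+i\le N$. For small real $h\ne0$, the form $A_{r+i}(\ell+hm)$ is nonsingular, and*
$$\sigma_{r+i}(\ell+hm)=\sigma_r(\ell)+\begin{cases}\operatorname{sgn}(c\,h^{k-1}),& i\text{ odd},\\ 0,& i\text{ even}.\end{cases}$$

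*Proof.* The case $i=0$ follows by continuity. For $i\ge1$, the form is $\mathcal L((1+ht)^\rho fg)$ with $\rho=d-2(r+i)+2$. Since $r+i\le N$ and $r+k\le N'+1$, we have $\rho\ge k-i$.

Use the basis from Lemma A.1. The entry at $(Pt^u,Pt^v)$ is
$$c\binom{\rho}{k-1-u-v}h^{k-1-u-v}+O(|h|^{k-u-v}).$$
The entry at $(t^l,Pt^u)$, for $l<r$, is $O(|h|^{k-u})$. Rescale $Pt^u$ by $h^u|h|^{-(k-1)/2}$. The matrix becomes
$$A_r(\ell)\oplus c\,(\operatorname{sgn}h)^{k-1}\Gamma_i(\rho)+o(1),$$
and Lemma II.4 applies. ∎

In particular, no $\det A_j$ vanishes identically. Hence only finitely many $x$ are *exceptional*, in the sense that some $A_j(\ell_x)$ is singular.

For $d\ge1$, define $\mathcal L_m(f):=\mathcal L(mf)$ on $\mathcal R_{d-1}$. The forms (3) for $\mathcal L_m$ are
$$B_j(\ell):(f,g)\mapsto\mathcal L(m\,\ell^{\,d-2j+1}fg),\qquad 0\le j\le N'.$$
Denote their signatures by $\tau_j(\ell)$, and note that $B_j(m)=A_j(m)$.

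**Lemma A.3.** *Let $1\le j<N$, and let $A_j(\ell)$ be nonsingular.*

*a) $B_j(\ell)$ is singular if and only if $P_j(0)=0$.*

*b) If $B_j(\ell)$ is singular and $A_{j+1}(\ell)$ is not, then $\tau_j(\ell+hm)$ jumps by $2(\sigma_{j+1}(\ell)-\sigma_j(\ell))$ as $h$ increases through zero.*

*c) If $A_{j-1}(\ell)$ is also nonsingular, then $B_{j-1}(\ell)$ and $B_j(\ell)$ are not both singular.*

*Proof.* A polynomial $Q$ lies in $\ker B_j(\ell)$ exactly when $tQ$ is a scalar multiple of $P_j$. This proves a), and shows that the kernel has dimension at most one.

For b), let $tQ=P_j$. The derivative of $B_j(\ell+hm)(Q,Q)$ at $h=0$ is $(d-2j+1)\mathcal L(P_j^2)$. This is non-zero and has the sign of $\sigma_{j+1}(\ell)-\sigma_j(\ell)$.

For c), we may assume $j\ge2$. If $P_j=tQ$ and $P_{j-1}=t\widetilde Q$, then
$$\mathcal L(P_{j-1}^2)=\mathcal L(P_{j-1}Q)=\mathcal L(\widetilde QP_j)=0.$$
This contradicts the nonsingularity of $A_j(\ell)$. ∎

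**Lemma A.4.** *Let $d\ge1$ and $0\le j_0\le N'$. Suppose that $A_{j_0}(\ell)$ is nonsingular with signature zero for every $\ell$, which is automatic for $j_0=0$. Put $W(\mathcal L):=\sum_x\sum_{j\ge j_0}w_j(x)$. For all but finitely many $m$ up to scale, $\mathcal L_m$ is regular and*
$$W(\mathcal L)-W(\mathcal L_m)=\tfrac12\big(N-j_0-(-1)^d\sigma_N(m)^2\big). \tag{5}$$

*Proof.* Choose $m$ so that its root is not exceptional, and so that it divides none of the finitely many forms $P$ that start a block at an exceptional point. Then $B_{N'}(m)=A_{N'}(m)$ is nonsingular, so $\mathcal L_m$ is regular. The root of $m$ is not exceptional for $\mathcal L_m$ either.

For even $d$, set $\tau_N:=0$. For odd $d$, the form $B_N$ is constant and nonsingular. Fix $\ell_*$ independent of $m$, and evaluate
$$\Phi(y):=\sum_{j=j_0+1}^{N}\sigma_j\,(\tau_j-\tau_{j-1})$$
at $\ell=\ell_*+ym$, for $y\in\mathbb R$. The root $x$ of $\ell$ passes once through every point other than the root of $m$.

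We claim that, at each $x$, the jump of $\Phi$ is twice the contribution of $x$ to $W(\mathcal L)-W(\mathcal L_m)$.

**I)** *The point $x$ is exceptional for $\mathcal L$.* Consider a block $[r,r+k]$. Since $P(0)\ne0$, the form $B_r(\ell)$ is nonsingular. If $k\ge2$, the identity $\mathcal L_m(Pt^l)=\mathcal L(Pt^{l+1})$ shows that $[r,r+k-1]$ is a block of $\mathcal L_m$, with the same $P$ and $c$. These shortened blocks account for all singular $B_j(\ell)$.

No block has $j_0$ in its interior. For a block with $r\ge j_0$ and $k\ge2$, apply Lemma A.2 to both functionals.

- If $k$ is even, no $\tau_j$ in the block jumps. For each of the $k/2$ odd values $i<k$, the signature $\sigma_{r+i}$ jumps by $2\operatorname{sgn}c$. Its coefficient in $\Phi$ is $\tau_{r+i}-\tau_{r+i-1}=\operatorname{sgn}c$.
- If $k$ is odd, no $\sigma_j$ in the block jumps. For each of the $(k-1)/2$ odd values $i<k-1$, the signature $\tau_{r+i}$ jumps by $2\operatorname{sgn}c$. Its coefficient in $\Phi$ is $\sigma_{r+i}-\sigma_{r+i+1}=\operatorname{sgn}c$.

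In both cases the block contributes
$$2\lfloor k/2\rfloor=2\big(\lfloor k^2/4\rfloor-\lfloor(k-1)^2/4\rfloor\big),$$
as claimed. Blocks with $k=1$ contribute nothing.

**II)** *The point $x$ is not exceptional for $\mathcal L$.* No $\sigma_j$ jumps. By Lemma A.3 c), each singular $B_j(\ell)$ is the only interior index of its block, and so has weight one. For $j_0\le j<N$, the coefficient of $\tau_j$ in $\Phi$ is $\sigma_j-\sigma_{j+1}=\pm1$; for $j=j_0$ this uses $\sigma_{j_0}=0$. By Lemma A.3 b), each singular $B_j(\ell)$ with $j\ge j_0$ contributes $-2$. This proves the claim.

**III)** *The limits.* As $y\to\pm\infty$, we have $\ell/|y|\to\pm m$. Hence $\sigma_j\to(\pm1)^d\sigma_j(m)$ and, for $j\le N'$, $\tau_j\to(\pm1)^{d-1}\sigma_j(m)$. Thus $\Phi(-\infty)=-\Phi(+\infty)$, and the claim gives
$$W(\mathcal L)-W(\mathcal L_m)=\Phi(+\infty).$$
Consecutive values $\sigma_j(m)$ differ by $\pm1$, so
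$$\sum_{j=j_0+1}^N\sigma_j(m)\big(\sigma_j(m)-\sigma_{j-1}(m)\big)=\tfrac12\big(\sigma_N(m)^2+N-j_0\big).$$
For odd $d$, this sum is $\Phi(+\infty)$. For even $d$, the convention $\tau_N=0$ subtracts $\sigma_N(m)^2$ from it. This proves (5). ∎

### Proof of Theorem III.1

**I)** *Models and residuals.* Let $\mathcal L$ be given by (1). For $\nu<\bar n$, put
$$j:=\bar n-1-\nu,\qquad D:=n+\nu-\alpha=d+1-j.$$
By Lemma II.1, a form $e\in\mathcal R_D$ is a residual exactly when $e\in\mathcal I_D$. The map $(q,p)\mapsto e$ is also injective. Indeed, $qb=pa$ forces $\zeta a$ to divide $q/\pi$, whose degree $\nu-\beta$ is less than $n+\gamma$.

Thus $\mathcal A_\nu\cong\mathcal I_D$, compatibly with multiplication by linear forms. The value $D=N-1$ corresponds to $\nu=\lfloor K/2\rfloor-1$, so Assumption III.1 makes $\mathcal L$ regular.

**II)** *Surpluses are weights.* We show that
$$s_\nu(x)=w_j(x). \tag{6}$$
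Since $2\nu+1-K=D-j\ge0$, we have
$$\operatorname{ord}_x e-(2\nu+1-K)=j-\deg_t e.$$
The elements of $\mathcal I_D$ with $\deg_te<j$ form the kernel of $A_j(\ell_x)$. Such an element lies outside $\ell_x\mathcal I_{D-1}$ exactly when $\mathcal L(et^j)\ne0$. If $A_j(\ell_x)$ is nonsingular, both sides of (6) therefore vanish.

Otherwise, write $j=r+i$ with $0<i<k$. By Lemma A.1, the candidates are $e=Pf$ with $\deg f<i$. The first $l$ with $\mathcal L(et^l)\ne0$ is $r+k-1-\deg f$. This must equal $j$, which means that $\deg f=k-1-i$. Such an $f$ exists exactly when $2i+1-k>0$, and then $j-\deg_te=2i+1-k$. This proves (6).

The same argument shows that $\nu$ is critical exactly when $A_j(\ell_x)$ is singular for some $x$. Together with (4), this gives the facts stated before Theorem III.2.

**III)** *Counting.* Take $j_0=0$. We prove by induction on $d$ that every regular functional satisfies
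$$W(\mathcal L)=\begin{cases}N(N+1)/2,& d\text{ odd},\\ (N^2-\sigma_N^2)/2,& d\text{ even}.\end{cases} \tag{7}$$
For $d=0$, both sides vanish. For odd $d$, the top form of $\mathcal L_m$ is $A_N(m)$, so (5) gives
$$W(\mathcal L)=\tfrac12\big(N^2-\sigma_N(m)^2\big)+\tfrac12\big(N+\sigma_N(m)^2\big).$$
For even $d\ge2$, it gives
$$W(\mathcal L)=\tfrac12N(N-1)+\tfrac12\big(N-\sigma_N^2\big).$$
This proves (7). By (6), $S=W(\mathcal L)$, and a) and b) follow.

**IV)** *The index.* Let $K=0$. The functional depends only on the span of $a$ and $b$. Changing the basis of this span composes $\mathbf G$ with a real Möbius map, which preserves $|\operatorname{ind}\mathbf G|$. We may therefore assume that $a$ has $n$ simple finite roots.

We now follow Hermite's classical argument. The non-zero functional
$$f\mapsto\sum_{a(z)=0}\frac{f(z)}{a'(z)b(z)}$$
vanishes on $a\mathcal R_{n-2}$. By the residue theorem, it also vanishes on $b\mathcal R_{n-2}$, so it is a multiple of $\mathcal L$. Use the values $f(z)$ as coordinates on $\mathcal R_{n-1}$. A conjugate pair of roots contributes zero to the signature, while a real root contributes $\operatorname{sgn}(b(z)/a'(z))$. The sum of these signs is $\operatorname{ind}\mathbf G$. ∎

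### Proof of Theorem III.2

Here $d$ is even. Call an index $j$ critical if $A_j(\ell)$ is singular for some $\ell$. At a non-critical index, $\sigma_j$ does not depend on $\ell$. The index $N$ is non-critical, and $\sigma_N=\kappa$.

**I)** *Two consecutive non-critical indices.* Suppose that $j$ and $j+1$ are non-critical. Let $Z$ be the number of real $y$ for which $B_j(\ell_*+ym)$ is singular. As $y$ increases, $\tau_j$ goes from $-\sigma_j$ to $\sigma_j$. Lemma A.3 b) therefore gives
$$\sigma_j=Z\,(\sigma_{j+1}-\sigma_j),\qquad\text{whence}\qquad|\sigma_{j+1}|=|\sigma_j|+1. \tag{8}$$
This one-directional crossing is an algebraic counterpart of the Tait–Kneser property of osculating curves [15].

**II)** *Part a).* Fix $m$ with a non-exceptional root. Follow $|\sigma_j(m)|$ as $j$ decreases from $N$ to $N-T$. It starts at $|\kappa|$, moves by $\pm1$ and stays non-negative. Hence at least $(T-|\kappa|)/2$ of its $T$ steps are rises.

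Cut the range at the non-critical indices. A piece $[j_1,j_2]$ with non-critical ends has $j_2-j_1$ steps and $j_2-j_1-1$ critical indices. We show that at least one of its steps is a fall.

For $j_2-j_1=1$, this is (8). Otherwise, for some $\ell$, the Schur complement of $A_{j_1}(\ell)$ in $A_{j_2}(\ell)$ has a singular leading block. It is then not definite, so $|\sigma_{j_2}-\sigma_{j_1}|<j_2-j_1$, and the steps cannot all be rises.

If $N-T$ is critical, the remaining piece has as many critical indices as steps. Altogether, there are at least as many critical indices as rises. The last assertion of a) follows with $T=|\kappa|+1$.

**III)** *Part b): a chain of nonsingular forms.* Change the sign of $\mathcal L$ if necessary, so that $\kappa>0$. Put $j_0:=N-\kappa$. Since $A_N$ is nonsingular, $j_0$ is even, so $j_0\ge2$. By the hypothesis, (4) and (6), the functional has the following property:

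(P) the indices $j_0,\dots,N$ are non-critical, and $\sigma_N=N-j_0$.

By (8), property (P) gives $\sigma_j=j-j_0$ on this range.

Fix an open arc $J\subset\overline{\mathbb R}$, and choose $m_1$ as in Lemma A.4, with its root in $J$. Applying (8) at $j=j_0$ gives $Z=0$. Hence $B_{j_0}$ is everywhere nonsingular, with signature zero. By (5),
$$W(\mathcal L_{m_1})=\tfrac12(\kappa^2-\kappa).$$

Now apply Lemma A.4 to $\mathcal L_{m_1}$, with a form $m_2$ close to $m_1$. Then $\tau_{N-1}(m_2)=\tau_{N-1}(m_1)=\kappa-1$, so
$$W(\mathcal L_{m_1m_2})=\tfrac12(\kappa^2-\kappa)-\tfrac12\big((\kappa-1)+(\kappa-1)^2\big)=0.$$
Therefore $\mathcal L_{m_1m_2}:=(\mathcal L_{m_1})_{m_2}$ has property (P), with $N-1$ in place of $N$.

Iterating, we obtain $m_1,\dots,m_{2\kappa}$, all with roots in $J$, such that
$$(f,g)\mapsto\mathcal L(m_1\cdots m_i\,\ell^{\,2\kappa-i}fg)\ \text{ is nonsingular on }\mathcal R_{j_0-1} \tag{9}$$
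for every $\ell$ and every $0\le i\le2\kappa$.

**IV)** *Part b): convexity.* Put $D:=d+1-j_0$, $V:=\mathcal I_D$ and $V^+:=\mathcal I_{D+1}$. Regularity gives $\dim V=2\kappa$ and $\dim V^+=2\kappa+2$.

By (9), no non-zero element of $V$ is divisible by $m_1\cdots m_i\,\ell^{\,2\kappa-i}$. Let $V_i\subset V$ consist of the multiples of $m_1\cdots m_i$. Since $V_{2\kappa}=\{0\}$ and each step lowers the dimension by at most one, $\dim V_i=2\kappa-i$. Outside $J$, no non-zero element of $V_i$ has a zero of order at least $2\kappa-i$.

By Lemma II.2, a non-zero element of $V$ has at most $2\kappa-1$ zeros outside $J$. The arc can be chosen to avoid the zeros of any given element, so the same bound holds on all of $\overline{\mathbb R}$.

The elements of $V$ have no common real zero, since otherwise some non-zero element would vanish there to order $2\kappa$. Also, $V^+$ contains $\ell V$ for every $\ell$. Evaluation of $V^+$ therefore defines a smooth closed immersed curve in $\mathbb{RP}^{2\kappa+1}$, whose hyperplane sections are the zero sets of the elements of $V^+$.

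Given points $x_1,\dots,x_{2\kappa}$, possibly repeated, choose a non-zero $f\in V$ divisible by $\ell_{x_2}\cdots\ell_{x_{2\kappa}}$. It has no further real zeros. Hence $\ell_{x_1}f\in V^+$ vanishes exactly at the given points.

Lemma II.3 now gives $2\kappa+2$ distinct points $x$ at which some non-zero element of $V^+$ vanishes to order at least $2\kappa+2$. At each of them, $A_{j_0-1}(\ell_x)$ is singular and $A_{j_0}(\ell_x)$ is not. Thus $w_{j_0-1}(x)>0$, and by (6) the order $K/2+\kappa$ has a surplus at $x$. ∎

### Proof of Proposition III.1

For $\kappa\ge1$, start from $\sum_{i=1}^{\kappa}1/(\lambda-i)$, which has no critical order by Theorem III.1. For $\kappa=0$, start from $\lambda^2$, whose only critical order is zero.

Suppose that $b/a$ has degree $n$ and the required critical orders. Multiply $a$ and $b$ by $\lambda^2+1$, and perturb them slightly to a coprime pair of degree $n+2$. The index does not change. By compactness, the absence of a real zero of order $2\nu+2$ from $qb-pa$, for all non-zero $(q,p)\in\mathcal R_\nu^2$, is an open condition on $(a,b)$. It is also unaffected by the factor $\lambda^2+1$.

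Hence the non-critical orders up to $n-1$ stay non-critical. The new top order $n+1$ corresponds to $j=0$ and is non-critical as well. The critical orders thus lie among $\kappa,\kappa+2,\dots,n$. By Theorem III.2 a) with $T=n+2$, all of these are critical.

Finally, for $n=\kappa+2$, identity (2) gives $S=2\kappa+2$. The bound of Theorem III.2 b) is therefore attained. ∎
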